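# Quickest Change Detection for Unnormalized Models without a Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score-based CUSUM (SCUSUM) algorithm avoids normalizing constants, but its false alarm guarantee rests on a multiplier defined by another integral over the data space. We ask whether this multiplier can be removed. If the scores are consulted only at the observed points, it cannot: a procedure that controls false alarm probabilities for all smooth models then has delay linear in the false alarm constraint $\gamma$. The multiplier can be removed by consulting the scores along one curve through each observation. The resulting algorithm needs no calibration, has a nonasymptotic false alarm guarantee, and has asymptotic delay $(\log\gamma)/I$. We prove the sharp inequality $I\ge\log(1+\mu^2/\sigma^2)$, where $\mu$ and $\sigma^2$ are the post-change mean and variance of the SCUSUM increment. The algorithm equals optimally tuned SCUSUM for Gaussian mean shifts and is at least as fast to leading order for small changes. It is faster by unbounded factors on examples from both unnormalized families for which SCUSUM was proposed. No valid procedure confined to these curves has a smaller first-order delay.

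**Index Terms:** Quickest change detection, CUSUM, Hyvärinen score, gradient flow, unnormalized models.

## I. Introduction

A system that monitors a data stream should react soon after the distribution of the data changes, and should rarely react before. When the pre-change density $p_\infty$ and the post-change density $p_1$ are known, the best compromise is well understood. Page's CUSUM algorithm [2] accumulates log-likelihood ratios. Lorden [3] proved that it is asymptotically minimax, and Moustakides [4] proved exact optimality. Lai [6] extended the asymptotic result to Pollak's criterion [5].

Energy-based models specify their densities only up to constants that are hard to compute. For such models, Wu, Diao, Banerjee, Ding, and Tarokh [1] introduced SCUSUM. It accumulates $\lambda z(X_n)$, where $z$ is the difference of two Hyvärinen scores [7] and the multiplier $\lambda>0$ must satisfy
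$$\mathbb E_\infty[e^{\lambda z(X)}]\le 1. \tag{1}$$
We call such a multiplier *admissible*. The function $z$ is free of normalizing constants, but (1) is again a condition on a $d$-dimensional integral. In [1], it is solved in closed form for Gaussian mean shifts, and $\lambda$ is otherwise estimated from past samples.

Later variants retain a condition of this type. They include the matrix-weighted scores of [8], the diffusion-integrated scores of [9], and the method of [10], which also requires unbiased estimates of a log-partition ratio. Other methods obtain validity from different resources. Sequential Stein tests [11] use bounds on the Stein kernel. Conformal detectors [12] draw their power from a long pre-change record. Besag–Clifford e-values [13] are the closest in purpose to our work. They are always valid and can approach the likelihood ratio, but their power guarantee depends on the mixing of a Markov chain.

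This paper asks whether the score-based approach needs its multiplier at all. The Gaussian solution in [1] gives a hint. For a mean shift $\theta$ and covariance $\Sigma$, it is
$$\lambda^\star=\frac{\theta^\top\Sigma^{-2}\theta}{\theta^\top\Sigma^{-3}\theta}. \tag{2}$$
This is also the step length of an exact line search in the direction of $\nabla\log(p_1/p_\infty)$. We therefore replace the integral over the whole space by an integral along the gradient curve through each observation. We call the resulting algorithm flow-based CUSUM (FCUSUM).

Some ingredients are known. Conditioning to cancel a normalizing constant underlies Besag's pseudo-likelihood [14]. Integration along flow lines is used to estimate normalizing constants in [15], [16], with a discrete version in [17], and our Lemma 1 is a form of their basic identity. The interpretation of Stein operators as derivatives along a transport appears in [18]. To our knowledge, the detector and the following results are new.

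1. FCUSUM controls false alarms for every smooth pair of densities, with no multiplier, training data, or sampler (Theorem 3). This guarantee survives discretization at any step size (Proposition 10).
2. Its information number satisfies $I\ge\log(1+\mu^2/\sigma^2)$, and the bound is sharp (Theorem 5). No exponential moment, curvature bound, or mixing assumption is needed. Moreover, $I$ is at least the information number of optimally tuned SCUSUM, up to a term of higher order in the size of the change (Theorem 6).
3. Valid procedures that use scores only at the data have delay of order at least $\gamma$. Those that use scores along the gradient curves have delay at least $(1-o(1))(\log\gamma)/I$ (Theorem 7).

Section II gives the formulation and two examples of the difficulties with SCUSUM. Section III defines FCUSUM, and Section IV analyzes it. Section V treats its numerical implementation, and Section VI concludes.

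## II. Score-based Quickest Change Detection

### A. Problem Formulation

A *smooth pair* consists of two positive $C^2$ probability densities $p_\infty,p_1$ on $\mathbb R^d$, with laws $P_\infty,P_1$. The observations $X_1,X_2,\dots$ are independent. They have law $P_\infty$ before an unknown time $\nu$ and law $P_1$ from then on. We write $\mathbb E_\nu$ for expectation in this model, with $\nu=\infty$ meaning no change, and $\mathcal F_n$ for the information available at time $n$.

The delays of a stopping time $T$ in the senses of Lorden and Pollak are
$$\mathcal L_{\rm WADD}(T)=\sup_\nu\operatorname{ess\,sup}\mathbb E_\nu[(T-\nu+1)^+\mid\mathcal F_{\nu-1}],\qquad \mathcal L_{\rm CADD}(T)=\sup_\nu\mathbb E_\nu[T-\nu\mid T\ge\nu].$$
The usual false alarm constraint is $\mathbb E_\infty T\ge\gamma$. Over a large class of models, this can be met vacuously by a rule that occasionally runs for a very long time [19]. As advocated there, we also consider
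$$P_\infty(T\le n)\le n/\gamma\quad\text{for all }n. \tag{3}$$
CUSUM meets both constraints with delay asymptotic to $(\log\gamma)/\mathbb D_{\rm KL}(P_1\|P_\infty)$.

### B. The Score-based CUSUM Algorithm

Put $L=p_1/p_\infty$ and $f=\log L$. The Hyvärinen score is $\mathcal S_{\rm H}(\cdot,P)=\frac12\|\nabla\log p\|^2+\Delta\log p$, and
$$z=\mathcal S_{\rm H}(\cdot,P_\infty)-\mathcal S_{\rm H}(\cdot,P_1)=-\Delta f-\nabla f\cdot\nabla\log\sqrt{p_1p_\infty}. \tag{4}$$
Our false alarm guarantees hold for all smooth pairs. For statements about delay and information, we assume
$$P_1\ne P_\infty,\qquad \mathbb D_{\rm KL}(P_1\|P_\infty)<\infty,\qquad \mathbb E_1[z^2+\|\nabla f\|^2]<\infty. \tag{A}$$
Write $\mu=\mathbb E_1z$ and $\sigma^2=\operatorname{Var}_1z$. Integration by parts gives $\mu=\frac12\mathbb E_1\|\nabla f\|^2>0$, the Fisher divergence.

SCUSUM updates $Z(n)=(Z(n-1)+\lambda z(X_n))^+$ from $Z(0)=0$ and stops when $Z(n)\ge\tau$. For admissible $\lambda$ and $\tau=\log\gamma$, it satisfies $\mathbb E_\infty T\ge\gamma$ and has delay asymptotic to $(\log\gamma)/(\lambda\mu)$ [1]. Its information number is thus $\lambda\mu$.

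### C. Issues with the Score-based CUSUM Algorithm

An admissible multiplier may not exist, and the best one may give very little information. Both problems occur in the model families of [1]. Below, $c$ and $C$ denote positive constants.

**Example 1 (Exponential Family).** Let $H(x)=\sum_ix_i^4+\sum_{i\le j}x_i^2x_j^2$ and $p_i\propto e^{-\kappa_iH}$, with $0<\kappa_1<\kappa_\infty$. Then
$$z=\tfrac12(\kappa_\infty^2-\kappa_1^2)\|\nabla H\|^2-(\kappa_\infty-\kappa_1)\Delta H .$$
Since $x\cdot\nabla H=4H$, we have $z\ge c\|x\|^6$ for large $\|x\|$. Hence $P_\infty(z\ge t)\ge\exp(-Ct^{2/3})$ for $t\ge1$, and no multiplier is admissible. The existence lemma of [1] implicitly needs a finite exponential moment. Its experiments use $\kappa_1>\kappa_\infty$, where that moment is finite.

Adjusting the threshold does not restore logarithmic delay. With $t=\tau/\lambda$, SCUSUM stops no later than the first observation satisfying $z\ge t$. Thus $\mathbb E_\infty T\ge\gamma$ forces $t\ge c(\log\gamma)^{3/2}$ for large $\gamma$. Wald's identity gives $\mathbb E_1T\ge t/\mathbb E_1z^+$, so the delay is of order at least $(\log\gamma)^{3/2}$.

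**Example 2 (Gauss–Bernoulli Restricted Boltzmann Machine).** Take one hidden unit and change its bias:
$$p_\infty\propto e^{-\|x\|^2/2}\cosh(s-1),\qquad p_1\propto e^{-\|x\|^2/2}\cosh(s+1),\qquad s=w^\top x .$$
The change exchanges the weights of two Gaussian components centered at $\pm w$. Let $a=\|w\|\ge1$. As $a\to\infty$, the KL divergence tends to $2\tanh1$. Direct calculation gives
$$z=s[\tanh(s+1)-\tanh(s-1)]+\tfrac{a^2}{2}[\operatorname{sech}^2(s-1)-\operatorname{sech}^2(s+1)].$$
The two densities of $s$ are a universal constant times $a^{-1}e^{-a^2/2}e^{-s^2/(2a^2)}\cosh(s\pm1)$. Since $\|\nabla f\|\le Cae^{-2|s|}$, we get $\mu\le Cae^{-a^2/2}$. The interval $1\le s\le2$ gives $\mathbb E_\infty(z^+)^2\ge ca^3e^{-a^2/2}$.

By symmetry, $\mathbb E_\infty z=-\mu$. Inserting $e^y\ge1+y+(y^+)^2/2$ in (1) shows that every admissible multiplier satisfies
$$\lambda\mu\le\frac{2\mu^2}{\mathbb E_\infty(z^+)^2}\le Ce^{-a^2/2}.$$
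This is an instance of the known insensitivity of scores to mixture weights [20].

## III. Flow-based Quickest Change Detection

### A. Gradient Curves and the Hyvärinen Score

For an optional cutoff $R\in(0,\infty]$, let
$$O_R=\{x:\|x\|<R,\ \|\nabla f(x)\|>1/R\}.$$
For $x\in O_R$, let $\Phi_t x$ solve $\dot y=-\nabla f(y)$ with $y(0)=x$. Let $J_x$ be the maximal open interval around zero on which the solution exists and stays in $O_R$. The solution may escape to infinity in finite time when $R=\infty$.

We call these trajectories *curves*, and regard each point outside $O_R$ as a curve by itself. A Borel function is *invariant* if it is constant on every curve. For a function $g$ and $x\in O_R$, put
$$g^t(x)=g(\Phi_tx)\det D\Phi_t(x),\qquad \bar g(x)=\int_{J_x}g^t(x)\,dt .$$
Liouville's formula states that $\det D\Phi_t(x)=\exp(-\int_0^t\Delta f(\Phi_sx)\,ds)$. Together with (4), it yields
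$$\frac{d}{dt}\log p_\infty^t(x)=\big(z+\tfrac12\|\nabla f\|^2\big)(\Phi_tx),\qquad \frac{d}{dt}\log p_1^t(x)=\big(z-\tfrac12\|\nabla f\|^2\big)(\Phi_tx). \tag{5}$$
Thus the SCUSUM increment is the logarithmic derivative of $\sqrt{p_1^tp_\infty^t}$ along the curve. Our comparisons with SCUSUM rest on this fact.

### B. The Flow-based CUSUM Algorithm

**Definition 1 (Flow Increment).** For $x\in O_R$, set
$$\zeta_R(x)=\log\frac{\bar p_\infty(x)/p_\infty(x)}{\bar p_1(x)/p_1(x)}=\log\frac{\int_{J_x}\exp\{\int_0^t(z+\frac12\|\nabla f\|^2)(\Phi_sx)\,ds\}\,dt}{\int_{J_x}\exp\{\int_0^t(z-\frac12\|\nabla f\|^2)(\Phi_sx)\,ds\}\,dt}. \tag{6}$$
Set $\zeta_R(x)=0$ if $x\notin O_R$ or either integral diverges. Let $I_R=\mathbb E_1\zeta_R$. When $R=\infty$, we write simply $O$, $\zeta$, and $I$.

The second expression uses only derivatives of the log densities. Its integrals are one-dimensional for every $d$.

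> **Algorithm 1: FCUSUM Detection Algorithm**
>
> **Input:** the fields $\nabla\log p_\infty$ and $\nabla\log p_1$, a constraint $\gamma>1$, and an optional cutoff $R$.
>
> 1. Set $n=0$ and $Z(0)=0$.
> 2. While $Z(n)<\log\gamma$, increase $n$ by one, evaluate (6) along the curve through $X_n$, and set $Z(n)=(Z(n-1)+\zeta_R(X_n))^+$.
>
> **Output:** $T_{\rm FCUSUM}=n$.

## IV. Delay and False Alarm Analysis of the FCUSUM Algorithm

Lemma 1 identifies the flow increment as a conditional log-likelihood ratio, and Lemma 2 connects it to $z$. Theorems 3 and 4 give the false alarm guarantee and the delay. The main results are Theorems 5 and 6, which bound $I$ from below, and Theorem 7, which is the converse. Proposition 8 returns to the Gaussian case and the two examples.

**Lemma 1 (Conditioning on the Curve).** *Fix a smooth pair and a cutoff $R$. Let $\mathcal I$ be the $\sigma$-algebra of invariant Borel sets. There is a positive invariant version $r$ of $\mathbb E_\infty[L\mid\mathcal I]$ such that $\zeta_R=\log(L/r)$ almost everywhere. Moreover,*
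$$\mathbb E_\infty e^{\zeta_R}=\mathbb E_1e^{-\zeta_R}=1. \tag{7}$$

*Proof.* The map $\Phi_t$ is a diffeomorphism from $\{x:t\in J_x\}$ onto $\{y:-t\in J_y\}$. Substitution and Tonelli's theorem give, for Borel $a,g\ge0$,
$$\int_{O_R}a\,\bar g\,dx=\int_{O_R}g(y)\int_{J_y}a(\Phi_ty)\,dt\,dy. \tag{8}$$

First take $a=\|\nabla f\|^2e^{-|f|}$, which is positive on $O_R$. Since $f$ decreases along each curve at rate $\|\nabla f\|^2$, the inner integral is at most $2$. Therefore
$$\overline{|g|}<\infty\ \text{ a.e. on }O_R\quad\text{whenever }g\text{ is integrable}. \tag{9}$$

The flow property gives $\bar g(\Phi_tx)\det D\Phi_t(x)=\bar g(x)$. Hence $G=\{x\in O_R:\bar p_\infty+\bar p_1<\infty\}$ is a union of curves, and $\bar p_1/\bar p_\infty$ is constant on each of them. By (9), $G$ has full measure in $O_R$.

Next take $a=\mathbf 1_Gp_\infty/\bar p_\infty$. The inner integral in (8) is then $\mathbf 1_G(y)$. Thus, for nonnegative or integrable $g$,
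$$\int_{O_R}g\,dx=\int_G\frac{\bar g}{\bar p_\infty}\,p_\infty\,dx. \tag{10}$$

Define $r=\bar p_1/\bar p_\infty$ on $G$, $r=1$ on $O_R\setminus G$, and $r=L$ outside $O_R$. Then $r$ is invariant and $\zeta_R=\log(L/r)$ a.e. For invariant $\alpha\ge0$, applying (10) to $g=\alpha p_1$ gives $\mathbb E_1\alpha=\mathbb E_\infty[\alpha r]$. This identifies $r$ as the conditional expectation. The choices $\alpha=1/r$ and $\alpha=1$ give (7). ∎

In particular, $Q_R=rP_\infty$ is a probability law, and $I_R=\mathbb D_{\rm KL}(P_1\|Q_R)$. Under $Q_R$, the curve is drawn as under $P_1$, and the position on it is drawn as under $P_\infty$. By (7) and Jensen's inequality, $I_R\le\mathbb D_{\rm KL}(P_1\|P_\infty)$.

**Lemma 2 (Zero Mean on Each Curve).** *Assume (A) and $R=\infty$. For every invariant $\alpha$ with $\mathbb E_\infty\alpha^2<\infty$,*
$$\int\alpha\,z\sqrt{p_1p_\infty}\,dx=0.$$

*Proof.* Put $g=\alpha\sqrt{p_1p_\infty}$. By Cauchy–Schwarz, $(1+|z|+\|\nabla f\|)|g|$ is integrable. By (9), for almost every $x\in O$,
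$$\int_{J_x}(1+|z|+\|\nabla f\|)(\Phi_tx)\,|g^t(x)|\,dt<\infty. \tag{11}$$
Equation (5) gives $\frac d{dt}g^t(x)=z(\Phi_tx)g^t(x)$. This derivative is integrable, so $g^t(x)$ has a limit at each end of $J_x$.

Each end of $J_x$ is either infinite or a time at which the curve escapes to infinity. In both cases, $1+\|\nabla f(\Phi_tx)\|$ is not integrable near that end. By (11), both limits must be zero. Hence $\overline{zg}=0$ a.e., and (10) gives $\int_Ozg=0$.

Outside $O$ we have $\nabla f=0$ and $z=-\Delta f$. The derivative of a $C^1$ function vanishes a.e. on its zero set, so $z=0$ a.e. there. ∎

Taking $\alpha=1$ shows that $z$ cannot equal the positive constant $\mu$. Thus $\sigma>0$.

**Theorem 3.** *For every smooth pair and every cutoff, $T_{\rm FCUSUM}$ satisfies (3) and $\mathbb E_\infty T_{\rm FCUSUM}\ge\gamma$.*

*Proof.* We use the standard Shiryaev–Roberts argument. Write $T=T_{\rm FCUSUM}$ and
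$$M_n=\sum_{k=1}^n\exp\sum_{i=k}^n\zeta_R(X_i).$$
By (7), $M_n-n$ is a mean-zero martingale under no change. Also, $M_T\ge\gamma$ when $T<\infty$. Optional stopping gives
$$\gamma P_\infty(T\le n)\le\mathbb E_\infty M_{T\wedge n}=\mathbb E_\infty(T\wedge n)\le n .$$
This proves (3). If $\mathbb E_\infty T<\infty$, letting $n\to\infty$ gives $\mathbb E_\infty T\ge\gamma$. ∎

**Theorem 4.** *Assume (A). If $I_R>0$, then, as $\gamma\to\infty$,*
$$\mathcal L_{\rm WADD}(T_{\rm FCUSUM})\sim\mathcal L_{\rm CADD}(T_{\rm FCUSUM})\sim\frac{\log\gamma}{I_R}.$$
*Moreover, $\liminf_{R\to\infty}I_R\ge I$.*

*Proof.* The recursion is monotone in its initial value, so the two delays equal $\mathbb E_1T$ and $\mathbb E_1T-1$. By Lemma 1, FCUSUM is the likelihood ratio CUSUM for the pair $(Q_R,P_1)$. Its mean stopping time under $P_1$ is therefore asymptotic to the threshold divided by $\mathbb D_{\rm KL}(P_1\|Q_R)=I_R$ [3].

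Monotone convergence in (6) gives $\zeta_R\to\zeta$ a.e. Put $\psi(t)=t-1+e^{-t}\ge0$. By (7), $I_R=\mathbb E_1\psi(\zeta_R)$, so Fatou's lemma proves the last claim. ∎

We now show that the mean and variance of the SCUSUM increment already guarantee a definite amount of information on the curves.

**Theorem 5.** *Under (A),*
$$I\ \ge\ -\log\inf_{\lambda>0}\mathbb E_1\big[((1-\lambda z)^+)^2\big]\ \ge\ \log\Big(1+\frac{\mu^2}{\sigma^2}\Big). \tag{12}$$
*For every $s>0$, there is a sequence of smooth pairs on $\mathbb R$ satisfying (A) for which $\mu^2/\sigma^2\to s$ and $I\to\log(1+s)$.*

*Proof.* 1) *The inequality.* Put $v=e^{-\zeta/2}$. Then $\mathbb E_1v^2=1$ by (7). Since $vp_1=\sqrt r\sqrt{p_1p_\infty}$, Lemma 2 with $\alpha=\sqrt r$ gives $\mathbb E_1[zv]=0$. Jensen's inequality and Cauchy–Schwarz now yield
$$e^{-I/2}\le\mathbb E_1v=\mathbb E_1[v(1-\lambda z)]\le\big(\mathbb E_1[((1-\lambda z)^+)^2]\big)^{1/2}.$$
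For $\lambda=\mu/(\mu^2+\sigma^2)$, we have $\mathbb E_1(1-\lambda z)^2=\sigma^2/(\mu^2+\sigma^2)$. This proves (12).

2) *Sharpness.* Let $Y$ have the standard normal density $\phi$. Choose a smooth function $v$, bounded above and away from zero, such that $\mathbb Ev(Y)^2=1$ and $v'(y)\ge c/(1+y^2)$ for some $c>0$. Put $B=\mathbb Ev(Y)<1$ and
$$F(y)=\frac12\int_{-\infty}^yv(1-Bv)\,\phi .$$
The integrand has total integral zero and changes sign once, from positive to negative. Thus $F>0$, and the Gaussian tail bound gives $F\le C\phi$.

Define $x(y)$ by $x'=(\phi v'/F)^{1/2}$. This derivative is at least a constant times $(1+y^2)^{-1/2}$, so $x$ is a diffeomorphism of $\mathbb R$. Let $p_1=\phi/x'$ be the density of $x(Y)$, and let $p_\infty=v^2p_1$. Then $f=-2\log v$ and $p_1\,dv/dx=F$. By (4),
$$z=\frac{2}{vp_1}\frac{dF}{dx}=1-Bv .$$
Both $f$ and $z$ are bounded, and $\mathbb E_1(df/dx)^2=4\int Fv'v^{-2}\,dy<\infty$. Hence (A) holds.

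We have $\mu=1-B^2$ and $\sigma^2=B^2(1-B^2)$, so $1+\mu^2/\sigma^2=B^{-2}$. The whole line is one curve, so $r=1$ and $I=-2\mathbb E\log v(Y)$.

It remains to choose $v$. Put $\beta=(1+s)^{-1/2}$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For large $k$, take
$$v_k(y)=\beta+k^{-1}\arctan y+t_k\chi(y-k),$$
with $t_k>0$ chosen so that $\mathbb Ev_k(Y)^2=1$. By Cauchy–Schwarz, the last term has mean at most $P(Y>k)^{1/2}$. Thus $v_k(Y)\to\beta$ in $L^1$, while $v_k\ge\beta/2$. It follows that $B\to\beta$ and $I\to-2\log\beta$, as required. ∎

**Remark 1.** Since $(1-t)^+\le e^{-t}$, the first bound in (12) also gives $I\ge\sup_{\lambda>0}\{-\log\mathbb E_1e^{-\lambda z}\}$. The expression in braces adds over independent blocks of coordinates. For identical blocks it grows linearly with their number, although FCUSUM still integrates along a single curve.

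The next theorem compares FCUSUM with SCUSUM when the latter is given its best multiplier for free.

**Theorem 6.** *Assume (A), and let $\delta=(\mathbb E_\infty|L-1|^3)^{1/3}$. Every admissible multiplier satisfies*
$$\lambda\mu\le I+8\delta^{5/2}.$$

The usual order of the information in a small change is $\delta^2$. Along any sequence of pairs with $\delta\to0$ and $\lambda\mu\ge c\delta^2$, the theorem gives $\liminf I/(\lambda\mu)\ge1$. The dimension may vary along the sequence.

*Proof.* Let $\varphi(t)=t\log t-t+1$, so that $0\le\varphi(t)\le(t-1)^2$. Young's inequality $gy\le\varphi(g)+e^y-1$ and (1) give
$$\lambda\,\mathbb E_\infty[gz]\le\mathbb E_\infty\varphi(g) \tag{13}$$
whenever $g\ge0$ and $gz$ is $P_\infty$-integrable. Taking $g=L$ gives $\lambda\mu\le\mathbb D_{\rm KL}(P_1\|P_\infty)\le\delta^2$. This settles the case $\delta\ge1/4$ and also shows that $I\le\delta^2$.

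Suppose $\delta<1/4$. Put
$$\eta=\sqrt\delta,\qquad k=1+\eta,\qquad u=\sqrt{L/r},\qquad E=\{|r-1|\le\eta\},$$
and choose
$$g=\frac{L+(k-r)\,u\,\mathbf 1_E}{k}\ge0.$$
Lemma 2 with $\alpha=(k-r)r^{-1/2}\mathbf 1_E$ gives $k\,\mathbb E_\infty[gz]=\mu$. Hence (13) yields $\lambda\mu\le k\,\mathbb E_\infty\varphi(g)$.

On $E$, we have $g=(r/k)u^2+(1-r/k)u$, which lies between $1$ and $u^2$. Thus $\varphi(g)\le\varphi(u^2)$ there. Since $\mathbb E_\infty[r\varphi(u^2)]=I$,
$$k\,\mathbb E_\infty[\varphi(g)\mathbf 1_E]\le\frac{1+\eta}{1-\eta}\,I\le I+4\eta\delta^2 .$$

Outside $E$, we have $k\varphi(g)\le(L-k)^2\le2(L-1)^2+2\eta^2$. Since $r$ is a conditional expectation of $L$, Jensen's and Markov's inequalities give $P_\infty(E^c)\le\delta^3/\eta^3$. Hölder's inequality then gives
$$k\,\mathbb E_\infty[\varphi(g)\mathbf 1_{E^c}]\le2\delta^2P_\infty(E^c)^{1/3}+2\eta^2P_\infty(E^c)\le4\delta^3/\eta .$$
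Adding the two bounds completes the proof. ∎

**Remark 2.** The comparison extends to the weighted scores of [8]. For a $C^1$ symmetric positive definite matrix field $A$, their increment is
$$z_A=-\frac{\nabla\cdot(\sqrt{p_1p_\infty}\,A\nabla f)}{\sqrt{p_1p_\infty}}.$$
Use the curves of $-A\nabla f$ in the first expression of (6), and assume also that $\mathbb E_1[z_A^2+\|A\nabla f\|^2]<\infty$. In the proof of Lemma 1, take $a=(\nabla f^\top A\nabla f)e^{-|f|}$. Both lemmas, Theorem 3, inequality (12), and Theorem 6 then follow as before, with $z_A$ in place of $z$. A scalar weight does not change the curves, so by Lemma 1 it does not change $\zeta$. FCUSUM itself therefore satisfies Theorem 6 against all such scalar weightings simultaneously.

**Remark 3.** For large changes, a correctly calibrated SCUSUM can be faster. Under $P_\infty$, let $x_2\sim N(0,1)$ and $x_1\mid x_2\sim N(M\chi(x_2),1/\kappa(x_2))$, and let $p_1\propto e^{x_1}p_\infty$. Choose $\kappa$ smooth with values in $[1,K]$, equal to $1$ outside a short interval and to $K$ on a subinterval. Let $\chi\ge0$ be a smooth bump supported in that subinterval.

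Then $\mu=1/2$ and $\mathbb E_\infty e^{z/2}=\mathbb E_\infty e^{\kappa/8-1/4}$. If the interval is short enough, $\lambda=1/2$ is admissible for every $M$, giving $\lambda\mu=1/4$. The curves are horizontal lines, so $I=\mathbb E_1[1/(2\kappa)]$, which tends to $1/(2K)$ as $M\to\infty$. The next theorem shows that this advantage is unavailable to valid procedures that see only the curves.

For $0<R<\infty$, let $\Gamma_R(x)$ consist of $x$ and all points reachable from it along the gradient flow, in either direction, without leaving the compact set
$$D_R=\{y:\|y\|\le R,\ \|\nabla f(y)\|\ge1/R\}.$$
Put $\Gamma_0(x)=\{x\}$.

**Definition 2 (Reach).** A *procedure* assigns a stopping time to every smooth pair. It may use independent randomization and $m$ training samples $X_{-m+1},\dots,X_0$ from $P_\infty$. It is *$\gamma$-valid* if (3) holds for every smooth pair. It has *reach $R$* if its decisions up to time $n$ are unchanged whenever the pair is replaced by one with the same two score fields near $\bigcup_{j\le n}\Gamma_R(X_j)$.

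FCUSUM with a finite cutoff $R$ is $\gamma$-valid and has reach $R$. SCUSUM has reach zero whenever its multiplier and threshold are computed from scores at the training samples, as in [1].

**Theorem 7.** *Fix $m\ge0$ and a smooth pair satisfying (A).*

1. *There is $c>0$ such that every $\gamma$-valid procedure of reach zero has $\mathbb E_1T\ge c\gamma$.*
2. *If $T_\gamma$ is $\gamma$-valid and has any finite reach $R(\gamma)$, then*
$$\liminf_{\gamma\to\infty}\frac{\mathbb E_1T_\gamma}{\log\gamma}\ge\frac1I .$$

Both minimax delays are at least $\mathbb E_1T-1$. By Theorem 4, finite cutoffs approach the constant $1/I$, so the second bound is sharp.

*Proof.* We first use an approximation in the spirit of Bahadur and Savage [21], and then a change of measure as in [6]. In part 1, put $\rho=L$. In part 2, put $\rho=r$, where $r$ comes from Lemma 1 without a cutoff. In each case, $\rho$ is constant on every $\Gamma_R(x)$, and $Q=\rho P_\infty$ is a probability law.

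Run the procedure for the given pair, but draw all samples, including the training samples, from $Q$. Denote this experiment by $\mathbb Q$. We claim that
$$\mathbb Q(T\le n)\le n/\gamma. \tag{14}$$

Fix $\varepsilon>0$. Choose a function $\rho'$ of $\rho$, with finitely many values $0<c_1<\dots<c_k$, such that $\mathbb E_\infty|\rho'-\rho|<\varepsilon$. Choose compact sets $K_j\subset\{\rho'=c_j\}$ whose union $K$ satisfies $P_\infty(K^c)<\varepsilon/c_k$. Then $Q(K^c)\le2\varepsilon$.

The sets $K_j'=\bigcup_{x\in K_j}\Gamma_R(x)$ are disjoint, because $\rho'=c_j$ on $K_j'$. They are also compact. For $R>0$, this follows from continuous dependence on initial data, since a curve spends time at most $R^2(\max_{D_R}f-\min_{D_R}f)$ in $D_R$.

There is therefore a smooth function $w$ with values in $[c_1,c_k]$ that equals $c_j$ near each $K_j'$. It satisfies $\mathbb E_\infty|w-\rho|\le2\varepsilon$. The law $P'$ with density proportional to $wp_\infty$ is within $2\varepsilon$ of $Q$ in total variation.

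The smooth pairs $(P',P_1)$ and $(P_\infty,P_1)$ have the same scores near every $K_j'$. The procedure thus makes the same decisions for both as long as all samples lie in $K$. Validity for $(P',P_1)$ gives
$$\mathbb Q(T\le n)\le n/\gamma+4(m+n)\varepsilon .$$
Letting $\varepsilon\to0$ proves (14).

Let $\mathbb P$ be the actual experiment with $\nu=1$. Up to time $n$, its likelihood ratio with respect to $\mathbb Q$ is
$$\Lambda_n=\prod_{j=-m+1}^0\frac1{\rho(X_j)}\prod_{j=1}^n\frac{L(X_j)}{\rho(X_j)}.$$
By (14), for every $b>0$,
$$\mathbb P(T\le n)\le\mathbb P(\Lambda_n>b)+bn/\gamma. \tag{15}$$

In part 1, $\Lambda_n=\Lambda_0$. Choose $b$ with $\mathbb P(\Lambda_0>b)\le1/4$, and take $n=\lfloor\gamma/(4b)\rfloor$. Then $\mathbb P(T>n)\ge1/2$, so $\mathbb E_1T\ge\gamma/(8b)$.

In part 2, $n^{-1}\log\Lambda_n\to I$ almost surely. For $0<\varepsilon<1/2$, take $b=\gamma^{1-\varepsilon}$ and $n=\lfloor(1-2\varepsilon)(\log\gamma)/I\rfloor$. Both terms on the right of (15) tend to zero. Letting $\varepsilon\to0$ completes the proof. ∎

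We close the section with cases in which the flow increment is explicit.

**Proposition 8 (Normal Distributions and the Two Examples).**

1. *For $P_\infty=N(\theta_0,\Sigma)$ and $P_1=N(\theta_0+\theta,\Sigma)$ with $\theta\neq0$, we have $\zeta=\lambda^\star z$, with $\lambda^\star$ given by (2).*
2. *In Example 1, FCUSUM has delay $O(\log\gamma)$ for every $d$. For $d=1$, it equals likelihood ratio CUSUM.*
3. *In Example 2, FCUSUM equals likelihood ratio CUSUM for every $d$ and $w$.*

*Proof.* 1) Here $\nabla f=a:=\Sigma^{-1}\theta$ and $\Phi_tx=x-ta$. By (4), $z(\Phi_tx)=z(x)-kt$, where $k=a^\top\Sigma^{-1}a$. Both integrals in (6) are Gaussian, and
$$\zeta=\frac{(z+\|a\|^2/2)^2-(z-\|a\|^2/2)^2}{2k}=\frac{\|a\|^2}{k}\,z=\lambda^\star z.$$

2) All polynomial moments are finite, so Theorems 4 and 5 apply. For $d=1$, the nontrivial curves are the two half-lines. Each has probability $1/2$ under both laws, so $r=1$ a.e.

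3) The curves are the lines parallel to $w$. The component of $X$ orthogonal to $w$ has the same law before and after the change, so again $r=1$. ∎

In Example 1, the delay thus improves on that of SCUSUM by a factor of order at least $\sqrt{\log\gamma}$. In Example 2, the information number improves by a factor of order at least $e^{\|w\|^2/2}$.

## V. Numerical Implementation

### A. Integration over a Finite Time

The guarantee of Theorem 5 does not require following the curve for long. The next result shows that a time window of length $2\pi/\sigma$ retains at least half of the final bound in (12).

**Proposition 9.** *Let $k(s)=(2/W)\sin^2(\pi s/W)$ on $(0,W)$, and let $k=0$ elsewhere. For each observation, draw an independent $S$ with density $k$, and insert the factor $k(S+t)$ in both integrals over $J_x$ in (6), with $R=\infty$. The resulting increment $\zeta^W$ satisfies (7). Under (A),*
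$$\mathbb E_1\zeta^W\ge\log\Big(1+\frac{\mu^2}{\sigma^2+4\pi^2/W^2}\Big).$$

*Proof.* Consider the densities $p_i(x)k(s)$ and the flow $(x,s)\mapsto(\Phi_tx,s+t)$ on $O\times(0,W)$. The proof of Lemma 1 uses only the change of variables and the strict decrease of $f$. It therefore applies here and gives (7).

In the proof of Lemma 2, the logarithmic derivative along a curve becomes $\tilde z=z(x)+k'(s)/k(s)$. If a curve ends because its second coordinate reaches $0$ or $W$, the boundary term vanishes because $k$ does. For $x\notin O$, we have $\zeta^W=0$ and $z=0$ a.e., so this set contributes zero because $\int k'=0$. Hence $\mathbb E_1[\tilde z\,e^{-\zeta^W/2}]=0$.

After the change, $\tilde z$ has mean $\mu$ and variance $\sigma^2+\int(k')^2/k=\sigma^2+4\pi^2/W^2$. The first part of the proof of Theorem 5 now applies. ∎

### B. Discretization with a False Alarm Guarantee

Ordinary quadrature would preserve (7) only approximately. To preserve it exactly, we sum over orbits as in [17], using an explicitly invertible step built from additive couplings [22].

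Let $b=\nabla f/\|\nabla f\|$ on $O$, and set both $b$ and $Db$ to zero elsewhere. For $h>0$, define $\Psi(x,\xi)=(x',\xi')$ on $\mathbb R^{2d}$ by
$$y=x+\sqrt h\,\xi,\qquad \eta=\xi+\sqrt h\,b(y),\qquad x'=y-\sqrt h\,\eta,\qquad \xi'=e^{-hDb(x')}\big(\eta-\sqrt h\,b(x')\big).$$
Each stage is an invertible affine map of one block of coordinates with the other block fixed. By Fubini's theorem, $\Psi$ obeys the change of variables formula with Jacobian $\exp(-h\operatorname{tr}Db(x'))$.

Fix $R<\infty$. Link $\omega=(x,\xi)$ to $\Psi\omega$ when $\|x\|,\|x'\|\le R$ and $f(x)-f(x')\ge h/R$. Since $f$ is bounded on the ball, the links partition $\mathbb R^{2d}$ into finite chains.

Let $\phi_d$ be the standard normal density, let $\pi_i(\omega)=p_i(x)\phi_d(\xi)$, and let $\mathcal J_j$ be the Jacobian of $\Psi^j$. Summing over the chain through $\omega$, define
$$U_i(\omega)=\sum_j\pi_i(\Psi^j\omega)\mathcal J_j(\omega),\qquad \hat\zeta_{R,h}=\log\frac{U_\infty/\pi_\infty}{U_1/\pi_1}.$$
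The normalizing constants cancel, and only finitely many model evaluations are needed. Each observation is paired with a fresh $\xi\sim\phi_d$.

**Proposition 10.** *For every smooth pair and all finite $R,h>0$, the increment $\hat\zeta_{R,h}$ satisfies (7), and hence Theorem 3 holds for it. Under (A),*
$$\liminf_{R\to\infty}\ \liminf_{h\to0}\ \mathbb E_1\hat\zeta_{R,h}\ge I.$$

*Proof.* Let $F$ be the Borel set of first elements of chains. For every $g\ge0$, the change of variables gives
$$\int g=\int_F\sum_jg(\Psi^j\omega)\mathcal J_j(\omega)\,d\omega.$$
The ratio $\hat r=U_1/U_\infty$ is constant on each chain, and $e^{\hat\zeta}=L/\hat r$. Therefore
$$\mathbb E_\infty e^{\hat\zeta}=\int\frac{\pi_1}{\hat r}=\int_F\frac{U_1}{\hat r}=\int_FU_\infty=1 .$$
Interchanging the two densities gives $\mathbb E_1e^{-\hat\zeta}=1$.

For the limit, note that $x'=x-hb(y)$ and $y-x'=\sqrt h\,\eta$. Uniformly on compact subsets of $O\times\mathbb R^d$,
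$$\eta-\sqrt h\,b(x')=\xi+hDb(x)\xi+o(h).$$
The matrix exponential cancels the term of order $h$. Thus $\Psi^{\pm1}(x,\xi)=(x\mp hb(x),\xi)+o(h)$ on those sets.

By the discrete Gronwall inequality, the iterates converge on compact arcs to the curve parametrized by arc length $s$, with $\xi$ constant. The Jacobians converge to $\exp(-\int_0^s\nabla\cdot b)$. Since $ds=\|\nabla f(\Phi_tx)\|\,dt$ and $\nabla\cdot b=\Delta f/\|\nabla f\|-b\cdot\nabla\log\|\nabla f\|$, we have
$$\exp\Big(-\int_0^s\nabla\cdot b\Big)\,ds=\|\nabla f(x)\|\det D\Phi_t(x)\,dt .$$

Fix $x\in O_R$. For small $h$, its chain covers any given compact part of its curve in $O_R$, and ends before that curve leaves $O_{2R}$. Hence every limit point of
$$\frac{hU_i(x,\xi)}{\phi_d(\xi)\|\nabla f(x)\|}$$
lies between the values of $\bar p_i(x)$ for the cutoffs $R$ and $2R$. It follows that $\limsup_{h\to0}|\hat\zeta_{R,h}-\zeta|\to0$ as $R\to\infty$, a.e. on $O\times\mathbb R^d$.

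Finally, $\mathbb E_1\hat\zeta=\mathbb E_1\psi(\hat\zeta)$, with $\psi\ge0$ as in Theorem 4, and $\psi(\zeta)=0$ outside $O$. Two applications of Fatou's lemma finish the proof. ∎

## VI. Concluding Remarks

Over the class of smooth models, scores at the observed points cannot give both a false alarm guarantee and logarithmic delay. Scores along one gradient curve per observation suffice. The optimal information number for these curves is $I$, which obeys the sharp bound $I\ge\log(1+\mu^2/\sigma^2)$ and loses nothing against optimally tuned SCUSUM to leading order for small changes.

The results have limits. FCUSUM need not attain the full KL divergence, and Remark 3 shows that exact calibration can help for large changes. The converse does not cover procedures that query the model away from the curves or assume a restricted model class. We have run no experiments, and Proposition 10 gives no rate of convergence in the step size. Such a rate, under curvature bounds, is the next step toward a complete account of the computational cost.
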